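\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[mathscr]{euscript}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\scX}{\mathscr{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sOO}{\widetilde{\mathcal{O}}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Bounds on the infimum of a polynomial over a basic closed semi-algebraic set using a penalty function}
\author{Claude}
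\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of El Hilany and Tsigaridas that bounds the degree and the absolute value of the unattained infimum of an integer polynomial over a non-degenerate semi-algebraic set. A penalty function removes the constraints, and the infimum is then a root of a leading coefficient of one determinant. The proof uses only calculus and linear algebra.

The argument applies to every basic closed semi-algebraic set, whether or not the infimum is attained. It gives explicit constants and lowers the exponent in the bounds from $n^2$ to $n$. In particular, for polynomials of degree at most $d$ in $n$ variables, a finite infimum is an algebraic number of degree at most $(2d)^n$.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $F,g_1,\dots,g_s\in\Z[x_1,\dots,x_n]$ have degrees at most $d$ and coefficients of absolute value at most $2^\tau$, where $n,d\ge1$ and $\tau\ge0$. Given $0\le r\le s$, put
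\begin{equation}\label{eq:setting}
\begin{aligned}
\scX&:=\{\x\in\R^n \mid g_i(\x)=0 \text{ for } i\le r,\ \ g_i(\x)\ge0 \text{ for } i>r\},\\
f^*&:=\inf_{\x\in\scX}F(\x).
\end{aligned}
\end{equation}
We assume throughout that $f^*$ is finite, that is, $\scX$ is non-empty and $F$ is bounded below on it.

\begin{problem}\label{prb:main}
Show that $f^*$ is algebraic, and estimate its degree and its absolute value in terms of the size of the input.
\end{problem}

For the minimum over a compact connected component of $\scX$, the answer is due to Jeronimo, Perrucci and Tsigaridas \cite[Theorem~1]{JPT}. For even $d$ and $n\ge2$, this minimum has degree at most $2^{n-1}d^n$, and it is either zero or of absolute value at least
\[
\big(2^{4-n/2}\tilde H d^n\big)^{-n2^nd^n},\qquad \tilde H:=\max\{2^\tau,\,2n+2s\}.
\]
Their proof deforms the constraints and estimates a bihomogeneous resultant of the Lagrange equations.

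El Hilany and Tsigaridas \cite{EHT} consider an infimum that is not attained. They require $\scX$ to be \emph{complete}: it is connected, and each subfamily of the $g_i$ cuts out a smooth complete intersection, whose codimension is the size of the subfamily. Write $d_1$ for the degree of $F$ and $d_2$ for the largest degree of a constraint. Their main theorem \cite[Theorem~1]{EHT} states that $f^*$ is algebraic and that $2^{-\eta}\le\abs{f^*}\le2^{\eta}$, with
\begin{equation}\label{eq:EHT}
\deg f^*=\OO\big((nrd_1)^{n^2}\big),\qquad
\eta=\sOO\big((r(d_2+n+\tau)+d_1)(nrd_1)^{n^2}\big).
\end{equation}
The proof stratifies $\scX$ and places $f^*$ in the bifurcation set of $F$ on the Zariski closure of a stratum. It then uses Rabier's fibration theorem, the Jelonek--Kurdyka description of asymptotic critical values, and resultant systems whose size comes from an effective Nullstellensatz.

One can also apply single exponential quantifier elimination \cite[Chapter~14]{BPR} to the formula $(\exists\x\in\scX)\,F(\x)\le z$. This gives degree $d^{\OO(n)}$ and bitsize $(\tau+1)d^{\OO(n)}$ for $d\ge2$, without any hypothesis on $\scX$, so this order of growth is not new. That derivation leaves all the work to the elimination theorem, and it does not specify the constants in the exponents.

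Our proof is closest to the method of Hanzon and Jibetean \cite{HJ} for $\scX=\R^n$. They add high powers of the variables to $F$, so that the critical equations become an eigenvalue problem, and they recover the infimum, attained or not, as a limit. Jeronimo and Perrucci \cite{JP} use such a deformation, and the characteristic polynomial of a multiplication map, to bound a minimum over the simplex. Basu and Roy \cite{BR} use this technique, with two parameters, to bound the radius of a ball meeting all components of a semi-algebraic set. A very short version for coercive quartics on $\R^n$ appears in \cite[Lemma~2]{Mei}. Extracting an extreme coefficient with respect to a deformation parameter is the device of Canny's generalised characteristic polynomial \cite{Can}.

We combine these ideas with Courant's quadratic penalty \cite{Cou}, used much as in McShane's proof of the multiplier rule \cite{McS}. The point of this paper is that the penalty preserves the eigenvalue structure of the critical equations. Equations, inequalities and the behaviour at infinity can therefore be treated together, with no study of the geometry of $\scX$.

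\subsection{Statement of the main results}

Let $k\le s$ be the largest number of the polynomials $g_i$ that vanish at one and the same point of $\scX$.

\begin{theorem}\label{thm:main}
The infimum $f^*$ in \eqref{eq:setting} is a root of a non-zero integer polynomial of degree at most $(2d)^n$, the absolute values of whose coefficients sum to at most $2^\eta$, where
\[
\eta:=(d+1)(2d)^n\big(2\tau+2n\lg(d+1)+\lg d+\lg(k+1)\big).
\]
In particular, either $f^*=0$ or $2^{-\eta}\le\abs{f^*}\le2^\eta$.
\end{theorem}

The degree bound is twice that of \cite{JPT} for the compact case. The theorem of El Hilany and Tsigaridas is the following special case, with $E=nrd_1$.

\begin{corollary}\label{cor:EHT}
Suppose that $\scX$ is complete and that $f^*$ is not attained. Then $n\ge2$, and for every $E\ge\max\{2,d\}$ we have
\[
\deg f^*\le E^{n^2}\qquad\text{and}\qquad \eta\le 8(\tau+3n)E^{n^2}.
\]
\end{corollary}

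\begin{remark}\label{rem:reading}
The statement in \cite{EHT} leaves some conventions implicit. The coefficients have to be integers of bitsize $\tau$, and the lower bound needs $f^*\ne0$. Moreover, $d_1$ is the degree of $F$ in the statement, but the degree of the constraints in the proof \cite[\S3.1.2]{EHT}. That proof uses $nrd_1$ to bound the order of all the degrees involved, and we read \eqref{eq:EHT} accordingly, with $nrd_1\ge d$. Some such convention is necessary: the expressions in \eqref{eq:EHT} vanish for $r=0$, and Example~\ref{ex:conventions} shows that the bound on $\deg f^*$ must depend on both degrees. Theorem~\ref{thm:main} and Corollary~\ref{cor:EHT} hold for all $r\ge0$ and for all values of the two degrees.
\end{remark}

The algorithms in \cite{EHT}, and its sharper estimates for two special families of problems, are separate results that we do not discuss.

\subsection{Organization of the paper and idea of the proof}

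We minimize $q+uF+vp$ over all of $\R^n$. Here $q$ is a sum of high powers of the $\abs{x_j}$, and $p$ measures the violation of the constraints. In \S\ref{sec:penalty} we show that the values of $F$ at the minimizers approach $f^*$ when first $v\to\infty$ and then $u\to\infty$, along subsequences. The minimizers satisfy equations of the form ``$x_j^{2d}=$ terms of lower degree''.

In \S\ref{sec:bounds} we deduce that these values of $F$ are eigenvalues of a matrix whose entries are integer polynomials in $u$ and $v$. Each of the two limits amounts to taking a leading coefficient of its characteristic polynomial. The Appendix contains Cauchy's root bound and the examples for Remark~\ref{rem:reading}.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $\lg=\log_2$ and $\partial_j=\partial/\partial x_j$. The symbol $\sOO$ hides logarithmic factors. A monomial $\x^\alpha$ has degree $\abs\alpha$. The letters $U,V,Z$ are indeterminates. For a polynomial $h$, we let $\norm h$ be the sum of the absolute values of its coefficients. It satisfies $\norm{h+h'}\le\norm h+\norm{h'}$ and $\norm{hh'}\le\norm h\norm{h'}$.

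\section{Penalty functions and the infimum}\label{sec:penalty}

\subsection{The critical equations}

Put $m:=2d$ and
\[
q(\x):=\frac1{m+1}\sum_{j=1}^n\abs{x_j}^{m+1},\qquad
p(\x):=\frac12\sum_{i\le r}g_i(\x)^2+\frac12\sum_{i>r}\min\{g_i(\x),0\}^2 .
\]
Both functions are non-negative and continuously differentiable, and the zero set of $p$ is $\scX$. At a point $\x$ we have $\partial_jq=\pm x_j^m$ and $\partial_jp=\sum_{i\in I}g_i\,\partial_jg_i$, where $I\subseteq[s]$ is the set of constraints that $\x$ violates. Hence a critical point $\x$ of $q+uF+vp$ satisfies
\begin{equation}\label{eq:critical}
x_j^m=\sigma_j\Big(u\,\partial_jF(\x)+v\sum_{i\in I}g_i(\x)\,\partial_jg_i(\x)\Big),\qquad j\in[n],
\end{equation}
for this $I$ and some $\sigma\in\{\pm1\}^n$. There are only finitely many pairs $(I,\sigma)$.

\subsection{The infimum as an iterated limit}

\begin{proposition}\label{prp:limit}
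There are a pair $(I,\sigma)$ with $\abs I\le k$, an infinite set $\cU$ of positive integers, and points $\x_u\in\scX$ for $u\in\cU$, such that:
\begin{enumerate}
\item[(i)] each $\x_u$ is the limit, along a sequence $v\to\infty$, of solutions $\x_{u,v}$ of \eqref{eq:critical};
\item[(ii)] $F(\x_u)\to f^*$ as $u\to\infty$ in $\cU$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an integer $u\ge1$. Since $m+1>d$, the function $q+uF$ tends to $+\infty$ at infinity. As $p\ge0$, the function $q+uF+vp$ has a global minimizer $\x_{u,v}\in\R^n$ for every integer $v\ge1$. Since $p$ vanishes on $\scX$,
\begin{equation}\label{eq:compare}
(q+uF)(\x_{u,v})+v\,p(\x_{u,v})\le q(\y)+uF(\y)\qquad\text{for all }\y\in\scX .
\end{equation}
The right side does not depend on $v$. So the points $\x_{u,v}$ stay in a bounded set, and the numbers $v\,p(\x_{u,v})$ are bounded too. Pass to a sequence $v\to\infty$ along which $\x_{u,v}$ converges to a point $\x_u$ and the pair $(I,\sigma)$ attached to $\x_{u,v}$ is constant. Then $p(\x_u)=0$, so $\x_u\in\scX$.

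A constraint $i\in I$ is violated all along the sequence and holds at its limit, so $g_i(\x_u)=0$. Thus $\abs I\le k$. Dropping the non-negative terms $q$ and $vp$ on the left of \eqref{eq:compare} and passing to the limit gives
\[
f^*\le F(\x_u)\le F(\y)+q(\y)/u\qquad\text{for all }\y\in\scX .
\]
Hence $\limsup_{u\to\infty}F(\x_u)\le F(\y)$ for every $\y\in\scX$, and so $F(\x_u)\to f^*$. Finally, some pair $(I,\sigma)$ occurs for infinitely many $u$, and we let $\cU$ be the set of those $u$.
\end{proof}

If $f^*$ is not attained, the points $\x_u$ escape to infinity. This causes no difficulty, because only the values $F(\x_u)$ enter the last limit below.

\section{Constrained optimization and eigenvalues}\label{sec:bounds}

\subsection{Elimination using one determinant}

The next lemma is the classical eigenvalue method, as in \cite{HJ,JP,BR}, with a weighted norm to keep track of the coefficients.

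\begin{lemma}\label{lem:det}
Let $h_1,\dots,h_n\in\Z[U,V,\x]$ have degree less than $m$ in $\x$ and satisfy $\norm{h_j}\le R$, where $R\ge1$. Then there is $P\in\Z[U,V,Z]$, monic of degree $m^n$ in $Z$, such that
\[
\norm P\le\big(1+\norm F R^d\big)^{m^n},
\]
and $P(u,v,F(\x))=0$ whenever $x_j^m=h_j(u,v,\x)$ for all $j\in[n]$.
\end{lemma}

\begin{proof}
Define the \emph{weight} of a polynomial $\sum_\beta c_\beta\x^\beta$, with $c_\beta\in\Z[U,V]$, to be $\sum_\beta\norm{c_\beta}R^{\abs\beta}$. It is subadditive. Consider the operation of replacing a term $c\,\x^\gamma x_j^m$ by $c\,\x^\gamma h_j$. It does not change the value of the polynomial at a solution of the system. It does not increase the weight, because $c\,\x^\gamma h_j$ has weight at most $\norm c\norm{h_j}R^{\abs\gamma+m-1}\le\norm c R^{\abs\gamma+m}$. The new terms have smaller degree in $\x$ than the old one. So after finitely many replacements all exponents lie in $\cM:=\{0,\dots,m-1\}^n$.

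Apply this to $F\x^\alpha$ for each $\alpha\in\cM$. We obtain a matrix $M=(M_{\alpha\beta})_{\alpha,\beta\in\cM}$ over $\Z[U,V]$ such that, at every solution,
\[
F(\x)\,\x^\alpha=\sum_{\beta\in\cM}M_{\alpha\beta}(u,v)\,\x^\beta,
\qquad\text{and}\qquad
\sum_{\beta\in\cM}\norm{M_{\alpha\beta}}R^{\abs\beta}\le\norm F R^{d+\abs\alpha}.
\]
Put $B:=Z\cdot\mathrm{Id}-M$ and $P:=\det B$. At a solution, the vector $(\x^\beta)_{\beta\in\cM}$ has an entry equal to $1$, so it is an eigenvector of $M(u,v)$ with eigenvalue $F(\x)$. Therefore $P(u,v,F(\x))=0$.

Every permutation $\pi$ of $\cM$ satisfies $\prod_\alpha R^{\abs{\pi(\alpha)}-\abs\alpha}=1$. Expanding the determinant, we get
\begin{align*}
\norm P&\le\sum_\pi\prod_\alpha\norm{B_{\alpha,\pi(\alpha)}}R^{\abs{\pi(\alpha)}-\abs\alpha}\\
&\le\prod_\alpha\sum_\beta\norm{B_{\alpha\beta}}R^{\abs\beta-\abs\alpha}
\le\big(1+\norm F R^d\big)^{m^n}.\qedhere
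\end{align*}
\end{proof}

\subsection{Bounding the infimum}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $(I,\sigma)$, $\cU$, $\x_u$ and $\x_{u,v}$ from Proposition~\ref{prp:limit}. The polynomials $F$ and $g_i$ have norm at most $L:=2^\tau(d+1)^n$, and their partial derivatives have norm at most $dL$. Hence the right sides of \eqref{eq:critical}, namely
\[
h_j:=\sigma_j\Big(U\partial_jF+V\sum_{i\in I}g_i\,\partial_jg_i\Big),
\]
have norm at most $R:=(k+1)dL^2$. Their degree in $\x$ is at most $2d-1<m$. Let $P$ be the polynomial given by Lemma~\ref{lem:det}. As $L\ge2$, we have $1+L\le R$, and so
\[
\norm P\le(1+LR^d)^{m^n}\le R^{(d+1)m^n}=2^\eta .
\]

Let $Q(U,Z)$ be the coefficient of the highest power $V^b$ of $V$ in $P$. Let $A(Z)$ be the coefficient of the highest power $U^a$ of $U$ in $Q$. Since $P\ne0$, we have $A\ne0$. The coefficients of $A$ are among those of $P$, so $\norm A\le2^\eta$, and $\deg A\le m^n=(2d)^n$.

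For each $u\in\cU$, Proposition~\ref{prp:limit}(i) gives
\[
Q\big(u,F(\x_u)\big)=\lim_{v}\,v^{-b}P\big(u,v,F(\x_{u,v})\big)=0 .
\]
Proposition~\ref{prp:limit}(ii) then gives
\[
A(f^*)=\lim_{u}\,u^{-a}Q\big(u,F(\x_u)\big)=0 .
\]
The bounds on $\abs{f^*}$ follow from Claim~\ref{clm:cauchy}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:EHT}]
The constraints that vanish at a point of a complete set define a non-empty variety whose codimension is their number. So $k\le n$, and this is our only use of completeness.

If $n=1$, then either $F$ is constant or $\abs F\to\infty$ at infinity. In both cases a finite infimum over a closed set is attained. Hence $n\ge2$, and $\deg f^*\le(2d)^n\le E^{2n}\le E^{n^2}$.

Next, $(d+1)(2d)^n\le(2E)^{n+1}\le8E^{2n-1}$. Also $\lg(d+1)\le d$ and $\lg d+\lg(k+1)\le d-1+n\le nd$. So the last factor of $\eta$ is at most $2\tau+3nd\le(\tau+3n)E$. Thus $\eta\le8(\tau+3n)E^{2n}\le8(\tau+3n)E^{n^2}$.
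\end{proof}

\appendix

\section{An auxiliary bound and examples}

\subsection{Roots of integer polynomials}

\begin{claim}[Cauchy]\label{clm:cauchy}
A non-zero root $z$ of a non-zero polynomial $A\in\Z[Z]$ satisfies $\norm A^{-1}\le\abs z\le\norm A$.
\end{claim}

\begin{proof}
Write $A=\sum_{i\le e}a_iZ^i$ with $a_e\ne0$. If $\abs z\le1$, the upper bound is clear. Otherwise $\abs z^e\le\abs{a_ez^e}\le\sum_{i<e}\abs{a_i}\abs z^i\le\norm A\abs z^{e-1}$. For the lower bound, apply the upper bound to the root $1/z$ of $Z^eA(1/Z)$.
\end{proof}

\subsection{On the conventions of Remark~\ref{rem:reading}}

\begin{example}\label{ex:conventions}
The set $\scX=\{x_2x_3-1=0,\ x_3-1\ge0\}\subset\R^3$ is complete. On it, $x_1$ is free and $x_2$ ranges over $(0,1]$. Let $e$ be an odd positive integer; by Eisenstein's criterion, $2^{1/e}$ has degree $e$. In each of the following cases the infimum is not attained.
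\begin{enumerate}
\item[(a)] For $F=x_2$ we have $f^*=0$. So the lower bound must exclude this value.
\item[(b)] For $F=x_1^{e+1}-2(e+1)x_1+x_2$ we have $f^*=-2e\cdot2^{1/e}$. So $\deg f^*$ is not bounded in terms of $n$, $r$ and the degrees of the constraints.
\item[(c)] Add the equation $x_1^e-2=0$, which keeps the set complete, and take $F=x_1+x_2$. Then $f^*=2^{1/e}$. So $\deg f^*$ is not bounded in terms of $n$, $r$ and the degree of $F$.
\end{enumerate}
\end{example}

\end{document}
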